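\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\eps{\varepsilon}

\begin{document}

\title{Heterogeneous risk aversion and the limits of additive consistency in network equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When link times are independent and all drivers share one additive consistent risk measure, risk-averse equilibrium reduces to a convex program or to a potential game. We determine how much of this survives when drivers differ. Consider normal link times whose mean and variance are nondecreasing piecewise linear functions of the flow, and entropic drivers with extreme indices $0<\beta_{\min}<\beta_{\max}$. The homogeneous model yields a flow in which every used path is optimal within a factor $\sqrt{\beta_{\max}/\beta_{\min}}$. We prove that attaining any smaller constant factor is PPAD-hard. With atomic players a smaller factor may be unattainable in pure strategies, and deciding whether it is attainable is NP-hard. These results extend to finitely many additive risk measures and sources of delay, the threshold being a maximum cycle mean. Finally, non-atomic equilibria remain PPAD-hard to approximate, within a smaller constant, for any two distinct positive indices, a single origin-destination pair, and affine means and variances.
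\end{abstract}

\section{Introduction}

A driver who dislikes uncertain travel times must in general evaluate a route as a whole, since the risk of a sum need not be the sum of the risks. Cominetti and Torrico \cite{ct} isolated the property that removes this obstacle. A risk measure is {\em additive consistent} if the ranking of two prospects is preserved when an independent risk is added to both, which amounts to additivity over independent sums. They proved that among rank dependent utilities this singles out the entropic risk measures
$$\rho^{ent}_\beta(X)=\tfrac1\beta\ln\EE(e^{\beta X}).$$
Mu {\em et al.} \cite{mpst} later showed that the law invariant additive risk measures on bounded variables are exactly the mixtures of entropic ones, with $\beta\in[-\infty,\infty]$.

The main application in \cite{ct} is to traffic. If link times are independent and everybody uses the same additive measure, then non-atomic equilibria solve a convex program of Beckmann type \cite{beckmann}, and the atomic game has a Rosenthal potential \cite{rosenthal}. Consistency, however, does not force drivers to agree on $\beta$. In \cite[\S2.3]{ct} it is deemed unlikely that the convex program or the potential extend to several classes of drivers, and the matter is left there. General multiclass equilibria are known to be hard to compute (Klimm and Warode \cite{kw}), but the present classes are special. They face the same random times and differ in one parameter, perhaps very slightly. One might hope that this helps, at least for approximate equilibria or when all drivers make the same trip.

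A small example shows where the difficulty lies. For a normal time with mean $\mu$ and variance $v$ we have $\rho^{ent}_\beta=\mu+\frac\beta2v$. A driver with $\beta=8$ regards one unit of variance as equivalent to four minutes, and a driver with $\beta=2$ regards four minutes as equivalent to four units of variance. In two exchanges the variance has quadrupled. Along a chain of such drivers, each indifferent between two consecutive links, delays thus grow on average by a factor $2$ per driver. A negligible delay at one end can then balance a large one at the other, so that the chain transmits information in one direction only. The effect persists as long as drivers refuse paths that are suboptimal by some fixed factor smaller than $2$.

{\sc Our contribution:}
We consider finitely many classes of additive consistent drivers, and link times built from finitely many sources of delay with nondecreasing piecewise linear intensities. To such a population we attach an explicit {\em disagreement index} $\lambda\geq1$, which is $\sqrt{\beta_{\max}/\beta_{\min}}$ for risk-averse entropic drivers and normal times. It is easy to see that the convex program and the potential of \cite{ct}, applied to a compromise cost, give equilibria up to a factor $\lambda$. We show that this cannot be improved. For each $1<\alpha<\lambda$, computing a non-atomic $\alpha$-equilibrium is PPAD-hard (Theorem \ref{nonatomic}), while atomic $\alpha$-equilibria may fail to exist and their existence is NP-hard to decide (Theorem \ref{atomic}). A second construction deals with two classes and a single origin-destination pair (Theorem \ref{single}). For $\lambda=1+\eps$ with $0<\eps\le1$ it proves that a factor $1+c\eps$ is still PPAD-hard, and so is $1+c\eps^3$ with affine intensities, where $c>0$ is an absolute constant.

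{\sc Structure of the paper:}
In \S\ref{model} we describe the model, define the disagreement index, and record what the homogeneous theory achieves. In \S\ref{lower} we introduce a problem on circuits (\S\ref{circuits}) and use it to prove the lower bounds for non-atomic flows (\S\ref{secnonatomic}), atomic players (\S\ref{secatomic}), and a single origin-destination pair (\S\ref{secsingle}). We comment on the hypotheses in \S\ref{remark} and on related work in \S\ref{related}.

\section{Additive consistency with several classes of drivers}\label{model}

Let $I$ be a finite set of classes. Class $i$ uses a law invariant additive consistent risk measure $\rho_i$, so that $\rho_i(X+Y)=\rho_i(X)+\rho_i(Y)$ for independent $X,Y$ \cite[Lemma 2.1]{ct}. Let $R$ be a finite set of {\em sources of delay}. A source $r$ is a family of random variables $\xi_r(t)$, indexed by an {\em intensity} $t\geq0$, whose laws form a convolution semigroup. We assume that $\rho_i(\xi_r(t))$ is defined, and positive for $t>0$. Being additive in $t$ it is then linear, namely
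$$\rho_i(\xi_r(t))=\gamma_{ir}\,t\quad\mbox{with }\gamma_{ir}>0.$$
The matrix $\Gamma=(\gamma_{ir})$ is fixed throughout and is not part of the input.

In a directed network, a link $a$ with load $y$ has travel time $\tau_a=\sum_r\xi_{a,r}(f_{a,r}(y))$, where the $\xi_{a,r}$ are independent copies of the sources. The intensities $f_{a,r}:\RR_+\to\RR_+$ are continuous, nondecreasing and piecewise linear, with rational data. By additivity, the cost of a path $p$ for class $i$ under the loads $(y_a)$ is
\begin{equation}\label{cost}
\rho_i\Big(\sum_{a\in p}\tau_a\Big)=\sum_{a\in p}\sum_{r\in R}\gamma_{ir}f_{a,r}(y_a).
\end{equation}
An instance also lists finitely many {\em commodities}, each with an origin, a destination, a class and a rational demand. In the non-atomic model a demand may be split among several paths. In the atomic model each commodity is a player of unit weight who selects one path.

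\begin{definition}[Approximate equilibrium]
Let $\alpha\geq1$. A non-atomic flow is an {\em $\alpha$-equilibrium} if every path used by a commodity costs, for its class, at most $\alpha$ times as much as any other path of that commodity. A profile of paths in the atomic model is an {\em $\alpha$-equilibrium} if each player pays at most $\alpha$ times what she would pay after any unilateral change of path.
\end{definition}

Exact non-atomic equilibria exist by the usual fixed point argument. Computing an $\alpha$-equilibrium means listing its used paths together with rational flows.

\subsection{The disagreement index and examples}\label{examples}

The ratio $\gamma_{ir}/\gamma_{ir'}$ is the rate at which class $i$ exchanges source $r$ for source $r'$. We measure disagreement by the largest gain per step along a cycle of such exchanges.

\begin{definition}[Disagreement index]
We set
\begin{equation}\label{lambda}
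\lambda=\max\Big(\prod_{t=1}^{\ell}\frac{\gamma_{i_tr_t}}{\gamma_{i_tr_{t+1}}}\Big)^{1/\ell},
\end{equation}
the maximum being over all $\ell\geq1$, classes $i_1,\ldots,i_\ell$ and sources $r_1,\ldots,r_\ell$, with $r_{\ell+1}=r_1$.
\end{definition}

The maximum is attained with distinct sources, because closed walks decompose into simple cycles. Let $\kappa_0$ be the largest of the cross ratios $\gamma_{ir}\gamma_{jr'}/(\gamma_{ir'}\gamma_{jr})$. Then
\begin{equation}\label{cross}
\sqrt{\kappa_0}\leq\lambda\leq\kappa_0.
\end{equation}
The first inequality comes from cycles of length two, and it is an equality when there are two sources. For the second, fix a class $j$ and multiply the bounds $\gamma_{ir}/\gamma_{ir'}\leq\kappa_0\gamma_{jr}/\gamma_{jr'}$ around a cycle. In particular $\lambda=1$ iff the rows of $\Gamma$ are proportional.

Consider entropic drivers whose indices range from $\beta_{\min}>0$ to $\beta_{\max}$. Normal link times arise from the two sources $\xi_1(t)=t$ and $\xi_2(t)\sim N(0,t)$, whose intensities are the mean and the variance. The rows of $\Gamma$ are $(1,\beta_i/2)$ and
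$$\lambda=\sqrt{\beta_{\max}/\beta_{\min}}.$$
For times that are nonnegative and increase stochastically with the load, let instead $\xi_2(t)$ be $T$ times a Poisson variable of mean $t$, representing incidents of duration $T$. The rows become $(1,(e^{\beta_iT}-1)/\beta_i)$ and
\begin{equation}\label{poisson}
\lambda=\sqrt{\frac{\beta_{\min}\,(e^{\beta_{\max}T}-1)}{\beta_{\max}\,(e^{\beta_{\min}T}-1)}}.
\end{equation}

\subsection{What the homogeneous model achieves}

The simplest way to handle several classes is to replace them by one. The best choice comes from a classical scaling in max-algebra (see \cite[Butkovi\v c]{butkovic}).

\begin{proposition}\label{upper}
There are weights $\omega_r>0$ such that every equilibrium, atomic or non-atomic, for the common link costs $\sigma_a=\sum_r\omega_rf_{a,r}$ is a $\lambda$-equilibrium for the costs (\ref{cost}). Hence atomic $\lambda$-equilibria always exist, and for each fixed $\alpha>\lambda$ a non-atomic $\alpha$-equilibrium can be computed in polynomial time.
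\end{proposition}
\begin{proof}
Give the pair $(r,r')$ the weight $\lambda^{-1}\max_i\gamma_{ir}/\gamma_{ir'}$, and let $\omega_r$ be the largest product of weights along a walk starting at $r$, the empty walk included. This is finite since no cycle has product above $1$. Prefixing a step to a walk gives $\omega_r\geq\lambda^{-1}(\gamma_{ir}/\gamma_{ir'})\,\omega_{r'}$ for all $i,r,r'$. With $\nu_i=\min_r\gamma_{ir}/\omega_r$ we get
$$\nu_i\,\omega_r\leq\gamma_{ir}\leq\lambda\,\nu_i\,\omega_r .$$
Thus, under any loads, the cost of a path for class $i$ lies between $\nu_i$ and $\lambda\nu_i$ times its common cost. This proves the first claim, and Rosenthal's potential provides an atomic equilibrium for the common costs.

For $\alpha>\lambda$ we may take rational weights satisfying the same inequalities with $\alpha$ in place of $\lambda$. It remains to minimize $\sum_a\int_0^{y_a}\sigma_a(z)\,dz$ over the feasible flows. With a flow variable for each link and commodity, and a variable for each linear piece of $\sigma_a$, this is a convex quadratic program. It can be solved exactly in polynomial time \cite{ktk}, and the solution is then decomposed into paths.
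\end{proof}

For normal times one may take $\omega=(1,\bar\beta/2)$ with $\bar\beta=\sqrt{\beta_{\min}\beta_{\max}}$. This is the model of \cite{ct} with the single risk measure $\rho^{ent}_{\bar\beta}$.

\section{Lower bounds for heterogeneous drivers}\label{lower}

\subsection{Threshold circuits}\label{circuits}

A {\em threshold circuit} is a finite set $W$ of variables, where each $w\in W$ has two inputs $w',w''\in W$, possibly equal, and a threshold $b_w\in\{0,1\}$. Cycles and loops are allowed. We require that each variable occurs at most four times as an input, counting multiplicity. Writing $S_w=x_{w'}+x_{w''}$, a {\em solution} is a vector $x\in[0,1]^W$ such that for all $w$
\begin{equation}\label{gate}
S_w\leq b_w\ \Rightarrow\ x_w=1,\qquad\qquad S_w\geq b_w+1\ \Rightarrow\ x_w=0.
\end{equation}
On Boolean values $b_w=0$ is a {\sc nor} gate and $b_w=1$ is a {\sc nand} gate. With $w'=w''$ either one is a negation.

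We rely on the {\sc Pure-Circuit} problem, proved PPAD-complete by Deligkas {\em et al.} \cite{pure}. An instance consists of nodes and gates, each node being the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes so that:
\begin{itemize}
\item {\sc nor} (two inputs, one output): the output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item {\sc purify} (one input, two outputs): at least one output is in $\{0,1\}$, and if the input is in $\{0,1\}$ then both outputs are equal to it.
\end{itemize}

\begin{lemma}\label{circ}
Finding a solution of a threshold circuit is PPAD-hard. Deciding whether it has a solution in $\{0,1\}^W$ is NP-hard.
\end{lemma}
\begin{proof}
In {\sc Pure-Circuit} we may assume that each node is read at most once. Indeed, several readers can be served by the leaves of a binary tree of {\sc purify} gates, which copies the values $0$ and $1$. We interpret all values in $(0,1)$ as $\bot$. A {\sc nor} gate is then a variable with threshold $0$. For a {\sc purify} gate with input $u$, we add a variable $\bar u$ with inputs $u,u$ and threshold $0$, and we give both outputs the inputs $\bar u,\bar u$, with thresholds $0$ and $1$ respectively. The first output is $0$ if $x_{\bar u}\geq\frac12$, and the second is $1$ if $x_{\bar u}\leq\frac12$. If $x_u$ is Boolean then both equal $x_u$. This proves the first claim.

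For the second we reduce from satisfiability. A free bit is a pair of variables that negate each other. We compute the value $u$ of the formula by {\sc nor} gates, and add a variable $z$ with inputs $z,u$ and threshold $0$. It has a consistent Boolean value iff $x_u=1$. Variables with too many readers are copied through binary trees of negations of even depth.
\end{proof}

\subsection{Non-atomic flows}\label{secnonatomic}

Representing a gate by a player with two strategies is a familiar device in congestion games (see \cite[Skopalik and V\"ocking]{sv}). For a gate to be insensitive to its readers, they must impose on it much smaller costs than its inputs do, and with common costs this cannot be arranged around a cycle. We use the disagreement between classes to restore the scale of costs from one gate to the next.

Fix $1<\alpha<\lambda$. Increasing $\alpha$ slightly we may assume that it is rational. Take a cycle attaining (\ref{lambda}), extend the sequences $i_t,r_t$ periodically, and put
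$$\theta_t=\alpha\,\gamma_{i_tr_{t+1}}/\gamma_{i_tr_t},\qquad M=4\alpha^2.$$
If $L$ is a multiple of $\ell$ then $r_{L+1}=r_1$ and $\theta_1\cdots\theta_L=(\alpha/\lambda)^L$. We choose such an $L\geq2$ with $(\alpha/\lambda)^LM<\frac1{12}$, and then positive rationals $M_t$ with
\begin{equation}\label{scales}
M_{L+1}=M,\qquad M_t>\theta_tM_{t+1}\ \ (1\leq t\leq L),\qquad M_1\leq\tfrac1{12}.
\end{equation}
These constants depend only on $\Gamma$ and $\alpha$.

Given a threshold circuit we build the following instance. All demands are $1$ and each link carries a single source.
\begin{itemize}
\item {\sc sensors:} each variable $w$ has a {\em sensor} link with source $r_1$. Its intensity is $1$ for $y\leq3b_w+1$, it is $M$ for $y\geq3b_w+2$, and it is linear in between.
\item {\sc chains:} for each of the two inputs $u$ of $w$ there are three {\em chains from $u$ to $w$}. A chain has its own links $e_1,\ldots,e_L$, where $e_t$ has source $r_t$ and intensity $6LM_t\,(y-1)_+$. We write $e_{L+1}$ for the sensor of $w$. The chain has $L$ commodities. The $t$-th one has class $i_t$ and two routes, $e_t$ and $e_{t+1}$.
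\item {\sc gates:} each variable $w$ has a commodity of class $i_1$ with two routes. The {\em main route} traverses the sensor of $w$ and then the first links of all chains from $w$, of which there are at most $12$. The {\em bypass} is a private link with source $r_1$ and constant intensity $3\alpha$.
\end{itemize}
To obtain a network, give every link its own endpoints and every commodity its own origin and destination, and join the consecutive elements of each route by connectors with zero travel time. The main routes are disjoint, and only they contain connectors from one of the above links to another. Hence the network is acyclic and a gate commodity has no further paths. The same holds for a chain commodity, since at least one of its two links is among $e_2,\ldots,e_L$ and so lies on no main route.

Let $x_w$ be the flow on the main route of $w$. In a chain from $u$ we put $z_0=x_u$ and let $z_t$ be the flow of the $t$-th commodity on $e_{t+1}$. The load of $e_t$ is then $1+z_{t-1}-z_t$ for $1\leq t\leq L$.

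\begin{lemma}\label{chain}
In an $\alpha$-equilibrium every chain satisfies $z_0-\frac16\leq z_L\leq z_0$, and its first link has intensity at most $\frac1{12}$.
\end{lemma}
\begin{proof}
Let $p_t$ be the intensity of $e_t$, so that $1\leq p_{L+1}\leq M$ and $p_t=6LM_t(z_{t-1}-z_t)_+$ for $t\leq L$. If $p_t>0$ then $z_t<1$, so the $t$-th commodity uses $e_t$ and therefore $p_t\leq\theta_tp_{t+1}$. By (\ref{scales}) and backward induction $p_t\leq M_t$ for all $t$. This gives $p_1\leq\frac1{12}$ and $z_{t-1}-z_t\leq\frac1{6L}$, whence $z_L\geq z_0-\frac16$.

For the upper bound we may assume $z_L>0$. If $z_t>0$ and $p_{t+1}>0$, the $t$-th commodity uses a route of positive cost, so its other route cannot be free. Thus $p_t>0$ and $z_{t-1}>z_t>0$. Backward induction from $t=L$ yields $z_0>z_L$.
\end{proof}

\begin{theorem}\label{nonatomic}
For every $\Gamma$ and every fixed $1<\alpha<\lambda$, computing a non-atomic $\alpha$-equilibrium is PPAD-hard, even on acyclic networks in which each commodity has exactly two paths.
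\end{theorem}
\begin{proof}
We check that in an $\alpha$-equilibrium $x$ satisfies (\ref{gate}). The sensor of $w$ carries $x_w$ together with the flows $z_L$ of six chains. By Lemma \ref{chain} its load lies in $[3S_w-1,3S_w+1]$, and the other links of the main route have total intensity at most $1$. Both routes of $w$ involve only the source $r_1$, so they are compared by total intensity.

If $S_w\leq b_w$ the main route has intensity at most $2$. Since $3\alpha>2\alpha$ the bypass is unused and $x_w=1$. If $S_w\geq b_w+1$ the main route has intensity at least $4\alpha^2>\alpha\cdot3\alpha$, so it is unused and $x_w=0$. We conclude by Lemma \ref{circ}.
\end{proof}

\noindent{\sc Remark.} If $0<\beta_{\min}<\beta_{\max}$, the index (\ref{poisson}) tends to infinity with $T$. Thus, for any two distinct positive indices, no constant factor can be guaranteed in polynomial time for incidents of all durations, unless every problem in PPAD is solvable in polynomial time.

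\subsection{Atomic players}\label{secatomic}

With arbitrary player-specific costs, pure equilibria of network congestion games need not exist, and Ackermann and Skopalik \cite{as} proved that their existence is NP-complete to decide. For additive consistent drivers we can say exactly which approximation factor restores existence: it is again $\lambda$.

\begin{theorem}\label{atomic}
For every $\Gamma$ and every fixed $1\leq\alpha<\lambda$ there is an atomic instance with no $\alpha$-equilibrium. Moreover, it is NP-hard to distinguish the instances that have an exact pure equilibrium from those that have no $\alpha$-equilibrium.
\end{theorem}
\begin{proof}
We may assume that $\alpha>1$ is rational. We use the instance of \S\ref{secnonatomic}, changing only the links $e_1,\ldots,e_L$ of the chains, which carry at most two players. Put $m_{L+1}=1$ and choose backwards rationals $0<m_t\leq M_t$ with $\alpha\gamma_{i_tr_t}m_t<\gamma_{i_tr_{t+1}}m_{t+1}$. Let $e_t$ have intensity $m_t$ with one player and $M_t$ with two. For all $t\leq L+1$, a user of $e_t$ then sees an intensity in $[m_t,M_t]$.

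Consider the $t$-th player of a chain. If $z_{t-1}=1$ she would pay $\gamma_{i_tr_t}M_t$ on $e_t$, and by (\ref{scales}) this exceeds $\alpha$ times any cost on $e_{t+1}$. If $z_{t-1}=0$ she would pay $\gamma_{i_tr_t}m_t$ on $e_t$, and any cost on $e_{t+1}$ exceeds $\alpha$ times this amount. So the choice $z_t=z_{t-1}$ is always better than the other one by a factor larger than $\alpha$.

When all chain players make this choice, the gate player $w$ would find the load $1+3S_w$ on her sensor, and total intensity at most $12M_1\leq1$ on the rest of her main route. As in Theorem \ref{nonatomic}, the choice prescribed by (\ref{gate}) is better than the other one by a factor larger than $\alpha$. Hence every $\alpha$-equilibrium gives a Boolean solution, and every Boolean solution gives an exact equilibrium. Hardness follows from Lemma \ref{circ}. The circuit with a single variable $w=w'=w''$ gives an instance with $6L+1$ players and no $\alpha$-equilibrium.
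\end{proof}

In particular, as soon as $\lambda>1$ there are atomic games without any potential function, even an ordinal one.

\subsection{A single origin-destination pair}\label{secsingle}

The previous construction confines each commodity to its two routes by means of private endpoints, and it lets different commodities pay very different amounts. Neither is possible when all drivers make the same trip. We therefore argue differently: almost all loads will be nearly fixed, and information will be carried by costs.

\begin{theorem}\label{single}
There is an absolute constant $c>0$ with the following property. Let $\Gamma$ have $\lambda>1$ and put $\eps_0=\min\{1,\lambda-1\}$. Consider non-atomic instances with two classes, a single origin-destination pair, and an acyclic network whose paths have at most four links.
\begin{itemize}
\item[(a)] Computing a $(1+c\eps_0)$-equilibrium is PPAD-hard.
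\item[(b)] If the intensities are required to be affine, computing a $(1+c\eps_0^3)$-equilibrium is PPAD-hard.
\end{itemize}
\end{theorem}

By Proposition \ref{upper}, the order of $\eps_0$ in (a) is best possible as $\lambda\to1$. Part (b) covers any two entropic classes $0<\beta_1<\beta_2$ with normal times of affine mean and variance.

\subsubsection{The network}

We may assume that $\Gamma$ is rational. Indeed, a small relative change of its entries produces a small relative change of $\lambda$ and of all path costs, which is absorbed by decreasing $c$. We keep two classes and two sources attaining $\kappa_0$. After rescaling the costs of each class and the unit of each source, the rows of $\Gamma$ are $(1,1)$ and $(1,\kappa_0)$. Let
$$N=\max\{100,\lceil1/\eps_0\rceil\},\qquad\eps=1/N,\qquad\kappa=1+\eps,\qquad n=4N.$$
Then $\eps_0/100\leq\eps\leq\eps_0$, $\kappa^n\geq50$ and $\kappa^{2n}\leq e^8<3000$. By (\ref{cross}) we have $\kappa\leq\kappa_0$, so we may replace the second source by a convex combination of the two and assume that the second row is $(1,\kappa)$. A link with intensities $(m,v)$ now costs
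$$m+v\ \mbox{ for class 1},\qquad\qquad m+\kappa v\ \mbox{ for class 2}.$$
For the moment we allow $m$ and $v$ to be negative. This will be corrected at the end.

We treat both parts together, using three nondecreasing functions $E,F,G$. Let $H=10^7n$, and let $[z]_B$ denote the projection of $z$ onto $[-B,B]$. We set
$$\begin{array}{c|c|c|c|c}
&C&E(z)&F(z)&G(z)\\\hline
\mbox{(a)}&10^5&\max\{H'z,\,-2C-2\}&[Hz]_{20000}&[z]_2\\
\mbox{(b)}&10H&H'z&Hz&z
\end{array}$$
where $H'=500n(2C+1)$. We also put $K=2C+3$ and $\iota=1/(500n)$, and note that $(4n+1)\iota\leq0.01$.

Take a threshold circuit. Besides the origin $s$ and the destination $d$, each variable $w$ has a node $u_w$, its own {\em hubs} $h_0,\ldots,h_{2n}$, and its own {\em entries} $o_1,\ldots,o_{2n+1}$. These are joined by links with $m=v=0$ according to the pattern
$$h_0\leftarrow o_1\rightarrow h_1\leftarrow o_2\rightarrow h_2\leftarrow\cdots\rightarrow h_{2n}\leftarrow o_{2n+1}\rightarrow u_w .$$
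The remaining links are listed below. Here $z=y-\bar y$ is the deviation of the load from a {\em nominal load} $\bar y$.
$$\begin{array}{ll|c|c}
\mbox{link}&&m&v\\\hline
s\to d&&0&0\\
s\to o_j&j\mbox{ odd}&E(z)-K&K\\
s\to o_j&j\mbox{ even}&E(z)+\kappa K&-K\\
h_0\to d&&(2b_w+1)/4&0\\
h_j\to d&j\geq2\mbox{ even}&F(z)&0\\
h_j\to u_{w'}&j\equiv1\bmod4&0&F(z)\\
h_j\to u_{w''}&j\equiv3\bmod4&0&F(z)\\
u_w\to d&&G(z)&0
\end{array}$$
The nominal load is $3$ on the links into $o_1,\ldots,o_{2n}$ and $1$ on the link into $o_{2n+1}$. It is $3$ on the links out of $h_1,\ldots,h_{2n-1}$ and $2$ on the link out of $h_{2n}$. On $u_w\to d$ it is $3k_w$, where $k_w\leq4\cdot n/2=2n$ is the number of hubs linked to $u_w$. Each class has demand $4Q+1$, where $Q$ is the total number of entries. The network has $O(n|W|)$ links.

We say that class 1 {\em owns} the odd entries and class 2 the even ones. The link into an entry costs $E(z)$ for its owner and $E(z)+\eps K$ for the other class. The constant $C$ is chosen so that, if no entry receives more than $3+\zeta$ with $\zeta\geq0$, then
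\begin{equation}\label{inner}
\sum(|m|+\kappa|v|)\leq C(1+\zeta)\quad\mbox{along every path from an entry to }d.
\end{equation}
In case (a) this is due to the truncations. In case (b) a hub receives at most $6+2\zeta$, so that $|F|\leq4H(1+\zeta)$ and $|G|\leq3(k_w+1)(1+\zeta)\leq H(1+\zeta)$.

\subsubsection{The approximate equilibria}

In the next three lemmas we fix a flow in which every path used by a class costs at most $\eta=\eps/100$ more than the cheapest path for that class.

\begin{lemma}\label{entries}
Each entry receives its nominal load up to $\iota$, and is used only by its owner.
\end{lemma}
\begin{proof}
Because of the link $s\to d$, used paths cost at most $\eta\leq1$. Suppose that the largest deviation $\zeta$ at an entry is positive. A used path through that entry costs at least $H'\zeta-C(1+\zeta)$ by (\ref{inner}), and so $\zeta\leq1$. Thus in all cases the entries receive at most $4Q$ in total, and both classes use the link $s\to d$. It follows that every path costs at least $-\eta$ for either class.

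Now (\ref{inner}) holds with the bound $2C$. The cost of a path for the owner shows that $E(z)\geq-2C-1$ at every entry. If $z>0$, the cost of a used path shows that $E(z)\leq2C+1$. Hence $E(z)=H'z$ and $|z|\leq(2C+1)/H'=\iota$.

Finally, a path through an entry costs at least $\eps K-2\eps C=3\eps$ more for the other class than for the owner. For that class it costs at least $3\eps-\eta>\eta$, so it is not used.
\end{proof}

Let $x_w$ be the fraction of the flow through the last entry of $w$ that goes directly to $u_w$. Let $P_w$ be the cost of the link $u_w\to d$, which is the same for both classes.

\begin{lemma}\label{hubs}
For every $w$ we have $|P_w-x_w|\leq0.01$, and each of the entries $o_1,\ldots,o_{2n}$ sends positive flow to both of its hubs.
\end{lemma}
\begin{proof}
Put $\Pi=\max_w|P_w|$ and $A=\Pi+1$. Fix $w$ and let $U_j$ be the cost for class 1 of the unique path from $h_j$ to $d$. For class 2 this cost is $U_j$ if $j$ is even, and $U_j+\eps(U_j-P)$ with $P\in\{P_{w'},P_{w''}\}$ if $j$ is odd. We first show that
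\begin{equation}\label{bound}
|U_k|<5999A\quad\mbox{for all }k.
\end{equation}

Suppose that the entry between two consecutive hubs $h_j,h_{j'}$ sends flow to $h_j$, and that $U_j\geq A$. The cost from $h_j$ is then at least $U_j$ for either class, so
$$U_j\leq\max\{U_{j'},\,\kappa U_{j'}+\eps\Pi\}+\eta.$$
This forces $U_{j'}\geq0$ and then $U_j\leq\kappa U_{j'}+\eps A$, that is
\begin{equation}\label{step}
U_{j'}+A\geq(U_j+A)/\kappa.
\end{equation}
Symmetrically, if $U_j\leq-A$ and the entry sends flow to $h_{j'}$, then (\ref{step}) holds with $-U$ in place of $U$.

Assume $U_k\geq5999A$. Let $J=\{i,\ldots,l\}$ be the largest interval containing $k$ such that each entry between two hubs of $J$ sends some flow to the one nearer to $h_k$. By (\ref{step}) and $\kappa^{2n}<3000$, induction on $|j-k|$ gives $U_j\geq A$ throughout $J$. As $0<U_0<1$ we have $i\geq1$. Moreover $F\geq A-\Pi>0$ on the link out of each hub of $J$, so all of these hubs exceed their nominal loads. By maximality $o_i$ sends nothing to $h_i$, and if $l<2n$ then $o_{l+1}$ sends nothing to $h_l$. By Lemma \ref{entries} the hubs of $J$ therefore receive at most $3(l-i)+1.01$ in total. Their nominal loads add up to at least $3(l-i)+2$, a contradiction.

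Assume next $U_k\leq-5999A$, and define $J$ in the same way with ``farther from'' in place of ``nearer to''. Now $U_j\leq-A$ throughout $J$, so $i\geq1$ and all hubs of $J$ are below their nominal loads. By maximality $o_i$ sends all its flow to $h_i$, and if $l<2n$ then $o_{l+1}$ sends all its flow to $h_l$. If $l<2n$ the hubs of $J$ receive at least $3(l-i)+5.99$, against a nominal total of $3(l-i)+3$. If $l=2n$ they receive at least $3(l-i)+2.99$, against $3(l-i)+2$. This contradiction proves (\ref{bound}).

It follows that $|F|\leq6000A$ on all links out of hubs $h_1,\ldots,h_{2n}$, for every variable. In case (a) we have $\Pi\leq2$ by the definition of $G$. In case (b), flow conservation at the nodes $u_w$ gives
$$\Pi\leq1+\iota+2n\cdot6000A/H\leq1.01+0.0012\,(\Pi+1),$$
and again $\Pi\leq2$. Thus $|F|\leq18000$ in both cases. The truncation of $F$ is inactive, and each of these hubs receives its nominal load up to $18000/H\leq\iota$.

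The deviation on $u_w\to d$ is now within $(2n+1)\iota\leq0.01$ of $x_w$, which proves the first claim. For the second, note that $o_{2n+1}$ sends $1-x_w$ to $h_{2n}$, up to $\iota$. We apply flow conservation successively at $h_{2n},o_{2n},h_{2n-1},\ldots,o_1$, each step adding an error of at most $\iota$. We find that for $j\leq2n$ the entry $o_j$ sends $1+x_w$ to $h_j$ and $2-x_w$ to $h_{j-1}$, up to $(4n+1)\iota\leq0.01$. Both amounts are positive.
\end{proof}

\begin{lemma}\label{decode}
The vector $x$ is a solution of the threshold circuit.
\end{lemma}
\begin{proof}
Fix $w$ and let $V_t=U_{2t}$, so that $V_0=(2b_w+1)/4$. For $1\leq t\leq n$ let $q_t$ be the value of $F$ on the link out of $h_{2t-1}$. Let $P^t=P_{w'}$ for odd $t$ and $P^t=P_{w''}$ for even $t$. By Lemmas \ref{entries} and \ref{hubs}, class 1 uses both links out of $o_{2t-1}$ and class 2 uses both links out of $o_{2t}$. Therefore
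$$|q_t+P^t-V_{t-1}|\leq\eta,\qquad\qquad|\kappa q_t+P^t-V_t|\leq\eta.$$
Eliminating $q_t$ we obtain
$$V_t-V_0=\kappa(V_{t-1}-V_0)+\eps\,(V_0-P^t+\delta_t),\qquad|\delta_t|\leq3\eta/\eps=0.03.$$
Since $n$ is even and $\sum_{t=1}^n\eps\kappa^{n-t}=\kappa^n-1$, this recursion gives
$$V_n-V_0=(\kappa^n-1)\Big(V_0-\frac{\kappa P_{w'}+P_{w''}}{\kappa+1}+\delta\Big),\qquad|\delta|\leq0.03.$$
By Lemma \ref{hubs} the fraction differs from $S_w/2$ by at most $0.01+\eps/4\leq0.02$.

If $S_w\leq b_w$ the last bracket is at least $0.25-0.05$, so $V_n\geq49\cdot0.2>P_w+\eta$. The entry $o_{2n+1}$ then sends nothing to $h_{2n}$, and $x_w=1$. If $S_w\geq b_w+1$ the bracket is at most $-0.2$, so $V_n\leq1-49\cdot0.2<P_w-\eta$ and $x_w=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{single}]
It remains to make the intensities nonnegative. For all loads $y\geq0$ we have $m,v\geq-C_0$ on every link, where $C_0=4C+5$ in case (a) and $C_0=3H'+K$ in case (b). Assign the levels $0,1,2,3,4$ to $s$, the entries, the hubs, the nodes $u_w$ and $d$, respectively. On each link add to both $m$ and $v$ the constant $C_0$ times the difference between the levels of its endpoints. The new intensities are nonnegative and nondecreasing, and in case (b) they are affine.

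This operation raises the cost of all $s$-$d$ paths by the same amount for each class, and the link $s\to d$ now costs at most $12C_0$. Hence a $(1+\eta/(12C_0))$-equilibrium of the new instance has additive error at most $\eta$ in the old one, and by Lemma \ref{decode} it yields a solution of the circuit. In case (a) $C_0$ is an absolute constant, while in case (b) $C_0=O(n^2)=O(\eps^{-2})$. Since $\eta=\eps/100$ and $\eps\geq\eps_0/100$, both claims follow from Lemma \ref{circ}.
\end{proof}

\section{A remark on the hypotheses}\label{remark}

The lower bounds need two sources of delay that respond to congestion. Suppose that only $f_{a,1}$ depends on the load, as for normal times with fixed variances. After dividing by $\gamma_{i1}$, class $i$ pays $f_{a,1}(y_a)+c_{a,i}$ on link $a$, for some constants $c_{a,i}$. Writing $y_{a,i}$ for the flow of class $i$, the equilibria are then the minimizers of the convex function
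$$\sum_a\int_0^{y_a}f_{a,1}(z)\,dz+\sum_{a,i}c_{a,i}\,y_{a,i}.$$
This is the known case of player-specific constants (see \cite{mmmt} for the atomic version). The obstruction thus comes from heterogeneous drivers combined with flow-dependent risk.

Some questions are not settled here. The exact threshold $\lambda$ was obtained with piecewise linear intensities and many origin-destination pairs. For a single pair we have determined only the order of the attainable accuracy as $\lambda\to1$, and for affine intensities a gap remains between $\eps_0^3$ and $\eps_0$. Also, our notion of approximation concerns every used path. We make no claim about constant accuracy for the average excess cost.

\section{Related work}\label{related}

The homogeneous model, and the question of what happens with several classes, are due to Cominetti and Torrico \cite{ct}. The additive risk measures were characterized by Goovaerts {\em et al.} \cite{gklt} under a stronger monotonicity axiom and by Mu {\em et al.} \cite{mpst} under stochastic dominance. Routing by users who weigh two criteria differently, such as mean and variance, was considered by Cole {\em et al.} \cite{cln}, who ask when diversity improves the outcome.

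Multiclass traffic equilibria go back to Dafermos \cite{dafermos}, who obtained an equivalent minimization problem under a symmetry condition. Gairing {\em et al.} \cite{gmt} studied the existence of potential functions for player-specific affine latencies. For affine costs, Meunier and Pradeau \cite{mp} gave an algorithm that is polynomial when the numbers of classes and of vertices are both fixed. The closest result to ours is that of Klimm and Warode \cite{kw}. They proved that computing a multiclass Wardrop equilibrium with affine costs is PPAD-complete, in a model where the classes, their endpoints and their cost coefficients are arbitrary. Theorem \ref{single}(b) shows that hardness persists at constant accuracy for two classes with the same endpoints and with costs as close as one wishes.

Our reductions start from the {\sc Pure-Circuit} problem of Deligkas {\em et al.} \cite{pure}. The simulation of circuits in order to rule out approximate equilibria of congestion games appears in Skopalik and V\"ocking \cite{sv} and, for weighted games, in Christodoulou {\em et al.} \cite{cggpw}. For common latencies, Anagnostides {\em et al.} \cite{apy} recently showed that mixed equilibria of atomic network congestion games are CLS-complete. That difficulty arises within potential games, whereas ours comes from the loss of the potential. To our knowledge, the exact approximation threshold for a fixed heterogeneous population had not been determined before.

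\end{document}
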